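# The Asymptotic Fraction of Support Vectors for Matérn and Laplace Kernels under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

For analytic kernels, the parameter $\nu$ of Support Vector classification asymptotically equals the fraction of Support Vectors. For a Gaussian kernel and slowly growing $C$, this fraction tends to twice the Bayes risk. We show that both laws fail for every Matérn kernel, including the Laplace kernel, in dimension $d\ge2$, and we find the limit that replaces them. We assume an input density, label noise everywhere, and local bounds on both. The constant $C$ may tend to infinity at any rate $o(\ell^{2s/d})$, where $\ell$ is the sample size and $s$ the Sobolev order of the kernel.

The fraction of Support Vectors then converges to the average of a function of the local noise level. This function is defined by an equilibrium problem on a Poisson process and depends only on $s$ and $d$. The limit strictly exceeds twice the Bayes risk, and it is also approached by the $\nu$-algorithm as $\nu$ decreases to that value. For fixed Matérn smoothness and any constant noise level, however small, the limit tends to one as $d\to\infty$.

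## 1 Introduction

Given iid data $(x_1,y_1),\dots,(x_\ell,y_\ell)\in\mathbf R^d\times\{\pm1\}$, a soft margin Support Vector (SV) classifier (Cortes and Vapnik, 1995) minimizes

$$\frac12\|w\|^2+\frac C\ell\sum_{i=1}^\ell\max\{0,1-y_if(x_i)\},\qquad f=w+b,\tag{1}$$

over $b\in\mathbf R$ and $w$ in the reproducing kernel Hilbert space of a kernel $k$. The solution is characterized by coefficients $a_i\in[0,1]$ with

$$w=\frac C\ell\sum_ia_iy_ik(x_i,\cdot),\qquad\sum_ia_iy_i=0,\qquad a_i=\begin{cases}0&\text{if }y_if(x_i)>1,\\1&\text{if }y_if(x_i)<1.\end{cases}\tag{2}$$

The **SVs** are the examples with $a_i>0$, and the **margin errors** are those with $y_if(x_i)<1$. Thus

$$\text{fraction of margin errors}\ \le\ \frac1\ell\sum_ia_i\ \le\ \text{fraction of SVs}.\tag{3}$$

The algorithm $\nu$-SVC of Schölkopf et al. (1998) sets the middle term to a prescribed value $\nu$. By their Proposition 12(iii), both inequalities become equalities in the limit if the kernel is analytic and non-constant and the class distributions have no discrete component. It is this statement that lets $\nu$ control the size of the classifier.

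Steinwart (2003a) showed that $\nu$ should be chosen just above $2R^*$, where $R^*$ is the Bayes risk. He also proved linear lower bounds on the number of SVs (Steinwart, 2003b). For the Gaussian kernel and slowly growing $C$, he found that their fraction tends to exactly $2R^*$ (Steinwart, 2003c). Bartlett and Tewari (2007) obtained limits for other loss functions.

The upper bounds for the hinge loss rest on the fact that a level set of a non-constant analytic function has measure zero. For kernels of finite smoothness this argument is not available, and to our knowledge the limit has not been determined. We consider the Matérn kernels

$$k(x,x')=(2\pi)^{-d}\int e^{i\omega\cdot(x-x')}(m^2+|\omega|^2)^{-s}\,d\omega,\qquad m>0,\quad\gamma:=2s-d>0.\tag{4}$$

The case $\gamma=1$ is a multiple of the Laplace kernel $e^{-m|x-x'|}$.

Let $y^*(x)$ be the more probable label at $x$ and $\eta(x)$ the probability of the other label, so that $R^*=\mathbf E\,\eta(X)$. Throughout, $d\ge2$, and we make the following assumption.

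**(A)** *The inputs have a density $p$. Almost every input has a neighbourhood on which $y^*$ is constant, $p$ is bounded, and $p$, $\eta$ and $\frac12-\eta$ are bounded away from zero.*

This holds, for instance, if $p$ and $P(y=1|x)$ are continuous and the latter almost surely avoids $0$, $\frac12$ and $1$. The classes need not be separated.

Our main result (Proposition 9) states that if $C\to\infty$ and $C=o(\ell^{2s/d})$, then in probability

$$\text{fraction of SVs}\ \longrightarrow\ \mathbf E\,\sigma(\eta(X)),\qquad\text{where }\sigma(\eta)>2\eta .$$

The function $\sigma$ does not depend on $p$, on the kernel width, or on the choice of $C$.

The mechanism is the following. The hinge risk has a kink at $f=y^*$, and with a kernel of finite smoothness the solution settles into this kink. Almost all examples with label $y^*$ then have $y_if(x_i)-1$ of order at most $C\ell^{-2s/d}$. Whether they become SVs is decided at the scale of the distance between neighbouring inputs.

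Section 2 describes this local problem. Sections 3 and 4 show that the classifier converges to it, and section 5 derives the limit law. We then turn to $\nu$-SVC (section 6) and show that $\sigma\to1$ in high dimension (section 7). The last effect differs from the proliferation of SVs found by Muthukumar et al. (2021), Hsu et al. (2021) and Kaushik et al. (2023). They study overparametrized hard margin machines that interpolate the labels. Here $\ell\to\infty$ first, and the machine does not fit the noise.

Several ideas come from other fields. That a kink can make a minimizer locally constant is known for variational inequalities (Brezis, 1974; Bernis, 1984). Our estimates use cut-off iterations of Caccioppoli and De Giorgi type. Passing to an infinite random structure is the objective method of Aldous and Steele (2004), and microscopic limits of charge systems were studied by Petrache and Serfaty (2017).

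## 2 The Local Problem

For $m\ge0$ put $A_m=(m^2-\Delta)^s$, $(u,v)_m=\int A_m^{1/2}u\,A_m^{1/2}v$ and $[v]_m^2=(v,v)_m$. The Hilbert space of (4) is the Sobolev space $H^s$ with norm $[\cdot]_m$, and $A_mk(x,\cdot)=\delta_x$. Its elements are Hölder continuous.

We write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for Lebesgue norms and $\langle x\rangle=(1+|x|^2)^{1/2}$. The letters $K$ and $\Theta\ge1$ denote constants that may change from line to line. A *cut-off* is a function in $C_c^\infty$ with values in $[0,1]$.

Away from the origin, the convolution kernel of $A_m$ equals $|x|^{-d-2s}$ times a bounded function of $m|x|$. Hence $A_mu$ is defined as a distribution whenever $S(u):=\int|u|\langle x\rangle^{-d-2s}$ is finite, and, uniformly in $m$,

$$|A_mu(x)|\le K\int|u(x')|\,|x-x'|^{-d-2s}dx'\qquad\text{for }x\notin\operatorname{supp}u.\tag{5}$$

If moreover $u\in H^s_{\rm loc}$, then $A_mu$ can be tested against compactly supported functions in $H^s$. We call $u\in H^s_{\rm loc}$ *moderate* if $\int|u|\langle x\rangle^{-d-\delta}<\infty$ for all $\delta>0$. In that case $S(u(R\,\cdot))=O(R^\delta)$ as $R\to\infty$, for all $\delta>0$.

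**Definition 1 (Equilibrium)** *Let $\Pi$ be a locally finite set of points $z_i\in\mathbf R^d$, each labelled positive or negative. An equilibrium of $\Pi$ consists of charges $q_i$ and a moderate potential $u$ such that*

$$A_0u=\sum_iq_i\delta_{z_i}.$$

*At negative points we require $q_i=-1$. At positive points we require $q_i\in[0,1]$, with $q_i=0$ if $u(z_i)>0$ and $q_i=1$ if $u(z_i)<0$.*

The positive points will be the examples with label $y^*$. If $(u,q)$ is an equilibrium of $\Pi$, then $(t^\gamma u(\cdot/t),q)$ is one of $t\Pi$. This is why the input density will not affect the charges.

**Lemma 2** *Fix $m\ge0$ and a ball, and put $\theta=1/(s+d)$ and $n=\lceil s\rceil+d+1$. For all cut-offs $\chi$ supported in the ball and all $v\in H^s\cap L^1$,*

$$[\chi v]_m^2\le(v,\chi v)_m+K(1+\|\chi\|_{C^n})^2\,\|v\|_{H^s}^{2-\theta}\|v\|_1^\theta.$$

**Proof** Let $\Lambda=A_m^{1/2}$ and $\zeta=\Lambda(\chi v)-\chi\Lambda v$. Since $s>1$, the values of the symbol of $\Lambda$ at $\omega$ and $\omega'$ differ by at most $K\langle\omega-\omega'\rangle^s\langle\omega'\rangle^{s-1}$. Young's convolution inequality therefore gives $\|\zeta\|_2\le K\|\chi\|_{C^n}\|v\|_{H^{s-1}}$. As $\chi^2\le\chi$,

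$$[\chi v]_m^2-(v,\chi v)_m\le3\|\Lambda v\|_2\|\zeta\|_2+\|\zeta\|_2^2.$$

Finally, $\|v\|_{H^{s-1}}\le\|v\|_{H^s}^{1-\theta}\|v\|_{H^{-d}}^\theta$ and $\|v\|_{H^{-d}}\le K\|v\|_1$. ∎

**Lemma 3** *Let $v$ be moderate and $t\ge0$. Suppose that $\langle A_0v,\chi v\rangle\le t$ for all cut-offs $\chi$. Then $\langle A_0v,\varphi\rangle^2\le Kt[\varphi]_0^2$ for all $\varphi\in C_c^\infty$, with $K$ depending only on $s$ and $d$. If $t=0$, then $v$ is constant.*

**Proof** For $j\ge0$, choose cut-offs $\chi_j$ supported in the ball of radius $2-2^{-j}$ about the origin, with $\|\chi_j\|_{C^n}\le K2^{jn}$. Let $\chi_0=1$ near the origin, and let $\chi_{j+1}=1$ within distance $2^{-j-2}$ of $\operatorname{supp}\chi_j$. Put $N_j=\|\chi_jv\|_{H^s}$ and $S=S(v)$.

By the hypothesis and (5), $(\chi_{j+1}v,\chi_jv)_0\le t+K\Theta^jS^2$. Also $N_j^2\le K([\chi_jv]_0^2+S^2)$. Lemma 2, applied to $\chi_{j+1}v$, now gives

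$$N_j^2\le K\Theta^j\big(t+S^2+N_{j+1}^{2-\theta}S^\theta\big)\le\frac{N_{j+1}^2}{2\Theta_1}+K\Theta_1^j(t+S^2),\qquad\Theta_1=\Theta^{2/\theta}.$$

We may take $\Theta$ so large that $N_j^2=O(\Theta^j)$. Iteration then yields $N_0^2\le K(t+S^2)$.

The function $v(R\,\cdot)$ satisfies the hypothesis with $R^\gamma t$ in place of $t$. Hence, for every $\delta>0$,

$$\|\chi_0\,v(R\,\cdot)\|_{H^s}^2\le KR^\gamma t+O(R^{2\delta}).\tag{6}$$

Scaling back gives $[\chi_0(\cdot/R)v]_0^2\le Kt+o(1)$. Since $\langle A_0v,\varphi\rangle=\lim_R(\chi_0(\cdot/R)v,\varphi)_0$, the first claim follows.

If $t=0$, combine (6) with an embedding $H^s\subset C^\alpha$, where $0<\alpha<1$. For fixed $x$ this gives $|v(x)-v(0)|=O(R^{\delta-\alpha})$, which tends to zero for $\delta<\alpha$. ∎

**Proposition 4** *Two equilibria of the same configuration have equal charges, and their potentials differ by a constant.*

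**Proof** Definition 1 implies $(q_i-q_i')(u-u')(z_i)\le0$ for all $i$. Thus Lemma 3 applies to $u-u'$ with $t=0$. As $A_0$ annihilates constants, $q=q'$. ∎

## 3 A Uniform Law of Large Numbers

Let $\epsilon_i$ be independent random signs. Suppose that the pairs $(z_i,y_i)$ are independent, that $\psi(y,\cdot)$ is 1-Lipschitz, and that $\operatorname{pen}$ is a non-random functional on a class of functions $g$. Symmetrization and the contraction inequality with an offset (Meir and Zhang, 2003) give

$$\mathbf E\sup_g\Big\{\sum_i\big(\mathbf E\psi(y_i,g(z_i))-\psi(y_i,g(z_i))\big)-\operatorname{pen}(g)\Big\}\le\mathbf E\sup_g\Big\{2\sum_i\epsilon_ig(z_i)-\operatorname{pen}(g)\Big\}.\tag{7}$$

To bound the right hand side, we split the random measure $\sum\epsilon_i\delta_{z_i}$ into a small bounded function and a part that the regularizer controls. We keep track of $d$ for later use.

Put $h=\ell^{-1/d}$, and let $\mathbf T$ be the torus of side $1/h$ and volume $\ell$. On $\mathbf T$ write $[g]^2=\ell^{-1}\sum_\omega|\omega|^{2s}|\hat g(\omega)|^2$, where $\omega\in2\pi h\mathbf Z^d$ and $\hat g(\omega)=\int_{\mathbf T}ge^{-i\omega\cdot z}dz$. Define

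$$\Omega(r)=(2\pi)^{-d}\operatorname{vol}\{|\omega|\le r\},\qquad\Psi(r)=(2\pi)^{-d}\int_{|\omega|>r}|\omega|^{-2s}d\omega=\frac d\gamma\,\Omega(r)\,r^{-2s}.$$

**Lemma 5** *Let $z_1,\dots,z_\ell$ be independent points of $\mathbf T$, each possibly absent, with sub-probability densities at most $\lambda/\ell$, where $\lambda\ge1$. Let $0<c\le1$ and $0<r<r'\le\infty$, and suppose that*

$$Y:=\frac{c^2}{1200\,\lambda\,\Omega(r)}\ge4s\log(4d).$$

*For large $\ell$ there are a random function $G$ and random variables $W,W'\ge0$ such that*

$$\sum_i\epsilon_ig(z_i)\le\int gG+W[g]+W'$$

*for all $g\in H^s(\mathbf T)$ with frequencies in $\{|\omega|\le r'\}$ and $\|g\|_\infty\le\ell^{2s}$. They satisfy $\|G\|_\infty\le c$, $\mathbf E\|G\|_2^2\le8\ell\,\Omega(r)$, $\mathbf EW'\to0$ and*

$$\limsup_{\ell\to\infty}\ \ell^{-1}\mathbf EW^2\le2r^{-2s}e^{-Y/2}+2\big(\Psi(r)-\Psi(r')\big).$$

**Proof** By Cauchy–Schwarz, the frequencies $r<|\omega|\le r'$ contribute at most $W_0[g]$, where $\limsup\ell^{-1}\mathbf EW_0^2\le\Psi(r)-\Psi(r')$.

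Put $r_j=2^{-j}r$ and $\Omega_j=\Omega(r_j)$, and let $J$ be the last index with $r_J\ge\sqrt h$. For $j<J$, let $Z_j$ be the part of $\sum\epsilon_i\delta_{z_i}$ with frequencies $r_{j+1}<|\omega|\le r_j$. Let $Z_J$ be the part with $|\omega|\le r_J$.

For large $\ell$, band $j$ contains at most $2\ell\Omega_j$ frequencies. Thus $Z_j(z)$ is a sum of independent centred terms bounded by $2\Omega_j$, its variance is at most $2\lambda\Omega_j$, and $\mathbf E\|Z_j\|_2^2\le2\ell\Omega_j$.

Let $\bar Z_j$ be $Z_j$ clipped at $\pm c_j$, where $c_j=2^{-j/2}c/14$, and let $Z_j'=Z_j-\bar Z_j$. Put $Y_j=c_j^2/(6\lambda\Omega_j)\ge2^jY$. Bernstein's inequality gives $P(|Z_j(z)|>t)\le2e^{-Y_jt/c_j}$ for $t\ge c_j$. Integrating,

$$\mathbf EZ_j'(z)^2\le e^{-2^jY}.\tag{8}$$

For $j<J$ we use a de la Vallée Poussin kernel $V_j$. Its Fourier transform is the convolution of the indicators of the balls of radii $\frac12(1\pm\frac1d)r_{j+1}$, divided by the volume of the smaller ball. Then $0\le\hat V_j\le1$, with $\hat V_j=1$ for $|\omega|\le r_{j+1}/d$ and $\hat V_j=0$ for $|\omega|\ge r_{j+1}$. Cauchy–Schwarz gives $\|V_j\|_1\le\big(\frac{d+1}{d-1}\big)^{d/2}\le3$. Since $V_j*Z_j=0$,

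$$Z_j=G_j+(Z_j'-V_j*Z_j'),\qquad G_j:=\bar Z_j-V_j*\bar Z_j.$$

Put $G_J=\bar Z_J$ and $G=\sum_jG_j$. The bounds on $G$ follow from $\|G_j\|_\infty\le4c_j$ and $\|G_j\|_2\le\|Z_j\|_2$.

The function $Z_j'-V_j*Z_j'$ has no frequencies below $r_{j+1}/d$. These terms therefore contribute at most $W_1[g]$, where $W_1=\sum_{j<J}(d/r_{j+1})^s\|Z_j'\|_2$. By (8), the assumption on $Y$ and $2^j\ge j+1$,

$$(\mathbf EW_1^2)^{1/2}\le\sqrt\ell\,r^{-s}e^{-Y/4}\sum_{j\ge0}(2^{j+1}d)^s(4d)^{-s(j+1)}\le\sqrt\ell\,r^{-s}e^{-Y/4}.$$

Take $W=W_0+W_1$ and $W'=\ell^{2s}\|Z_J'\|_1$. Since $2^J$ grows like a power of $\ell$, (8) gives $\mathbf EW'\to0$. ∎

## 4 The Decision Function Near the Margin

We return to (1). In this section and the next, $C$ may depend on the data, subject to

$$C\to\infty\quad\text{and}\quad Ch^{2s}=C\ell^{-2s/d}\to0\qquad\text{in probability.}\tag{9}$$

The $a_i$ are almost surely unique, since $k$ is strictly positive definite. We take $|b|\le1+\|w\|_\infty$, which is automatic if both labels occur. Comparison with $f=0$ shows that, for $C\ge1$,

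$$\|w\|_{H^s}+\|w\|_\infty+|b|\le K\sqrt C.\tag{10}$$

For a ball $B$, let $tB$ be the concentric ball with $t$ times the radius. Call $B$ *admissible* if its radius is below $1/10$ and, on $4B$, the label $y^*$ is constant, $p\le\lambda$ and $p\min\{\eta,1-2\eta\}\ge3c$, for some $\lambda\ge1\ge c>0$.

Fix an admissible ball. By symmetry we may assume that $y^*=1$ on it. Put $q_i=a_iy_i$, $L(1,t)=\max\{-t,0\}$ and $L(-1,t)=t$. Inspection of the cases in (2) shows that

$$-q_i\,(f(x_i)-1)\ge L(y_i,f(x_i)-1).\tag{11}$$

**Proposition 6** *Assume (9), and let $B$ be admissible with $y^*=1$. There are random variables $M$ with $\mathbf EM\le K$ such that, with probability tending to one, some $v\in H^s$ has the following properties. On $2B$,*

$$v=f-1\qquad\text{and}\qquad A_mv=\frac C\ell\sum_iq_i\delta_{x_i}+F,\quad|F|\le K\sqrt C.\tag{12}$$

*Moreover, $C^{-1}[v]_m^2+\|v\|_1\le K\,Ch^{2s}M$.*

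**Proof** *Step 1: a lower bound for the empirical loss.* Regard $h^{-1}(4B)$ as a subset of $\mathbf T$, and put $z_i=x_i/h$ for $x_i\in4B$. If $g$ is supported in this set, admissibility gives $\sum_i\mathbf EL(y_i,g(z_i))\ge3c\|g\|_1$. For a small constant $\tau>0$ define

$$M=1+\frac1\ell\sup_g\Big\{c\|g\|_1-\sum_iL(y_i,g(z_i))-\tau[g]^2\Big\},$$

where $g$ ranges over such functions with $\|g\|_\infty\le\ell^{2s}$.

Apply (7) with $\operatorname{pen}(g)=2c\|g\|_1+\tau[g]^2$, followed by Lemma 5 with $r'=\infty$ and a small fixed $r$. This gives $\mathbf EM\le1+\ell^{-1}\mathbf E(W^2/\tau+2W')\le K$.

Now let $v$ be supported in $4B$ with $\|v\|_\infty\le K\sqrt C$, and put $g(z)=v(hz)/(Ch^{2s})$. Then $[g]^2\le K\ell[v]_m^2/(C^2h^{2s})$. If $\tau$ is small enough, we obtain for large $\ell$ and all $C\ge1$

$$\frac1\ell\sum_iL(y_i,v(x_i))\ge c\|v\|_1-\frac{[v]_m^2}{2C}-\delta,\qquad\delta:=Ch^{2s}M.\tag{13}$$

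From now on we work on the event that $\delta\le1$ and that $C$ exceeds a large constant. Its probability tends to one.

*Step 2: a recursion.* Let $B_j=(2+2^{-j})B$. Put $v_0=\chi(f-1)$, where $\chi$ is a cut-off supported in $4B$ and equal to one on $3.5B$. Put $v_{j+1}=\chi_jv_j=\chi_j(f-1)$. Here $\chi_j$ is a cut-off supported in $B_j$, equal to one on the ball midway between $B_{j+1}$ and $B_j$, with $\|\chi_j\|_{C^n}\le K2^{jn}$.

The function $v_j$ satisfies the equation in (12) on $B_j$, with some $F_j$ in place of $F$. Indeed, $v_0=w-(1-\chi)w+(b-1)\chi$, so (5) and (10) give

$$|F_0|\le K\sqrt C\ \text{ on }B_0,\qquad|F_{j+1}-F_j|\le K\Theta^j\|v_j\|_1\ \text{ on }B_{j+1}.\tag{14}$$

Test the equation for $v_j$ against $v_{j+1}$. By (11), the positive homogeneity of $L$, and (13),

$$(v_j,v_{j+1})_m\le-\big(cC-\sup_{B_j}|F_j|\big)\|v_{j+1}\|_1+\tfrac12[v_{j+1}]_m^2+C\delta.$$

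Put $E_j=C^{-1}[v_j]_m^2+c\|v_j\|_1$. As long as $|F_j|\le cC/2$, Lemma 2 yields

$$E_{j+1}\le2\delta+K\Theta^jC^{-1}[v_j]_m^{2-\theta}\|v_j\|_1^\theta\le2\delta+K\Theta^jC^{-\theta/2}E_j^{1+\theta/2}.\tag{15}$$

*Step 3: iteration.* The first inequality in (15), together with (10), gives $E_1\le K$. Put $D=\max\{2\Theta,\Theta^{2/\theta}\}$ and fix a constant $K_1\ge4D$ with $E_1\le K_1/D$. Let $J\ge1$ be the last index with $K_1D^{-J}\ge4\delta$.

We claim that $E_j\le K_1D^{-j}$ for $1\le j\le J$. Suppose this holds up to some $j$. Summing (14) shows $|F_j|\le K\sqrt C\le cC/2$, with $K$ independent of $j$, so (15) applies. If $j<J$, each of the two terms on its right is at most $\frac12K_1D^{-j-1}$. For the first term this is the definition of $J$, and for the second it holds because $C$ is large. This proves the claim.

Hence $E_J\le4D\delta$, and $v=v_J$ has the required properties. ∎

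Let $X$ be independent of the data, with a bounded density supported in $B$. We magnify the picture around $X$ by setting

$$z_i=\frac{x_i-X}h,\qquad u_\ell(z)=\frac{v(X+hz)}{Ch^{2s}},$$

with $u_\ell=0$ on the exceptional event of Proposition 6. Let $\Pi_\ell$ be the labelled configuration of the $z_i$.

**Lemma 7** *The laws of $(X,\Pi_\ell,q,u_\ell)$ are tight for local convergence of marked configurations and locally uniform convergence of functions. In every limit $(X,\Pi,q,u)$, the pair $(u,q)$ is an equilibrium of $\Pi$. Given $X$, the configuration $\Pi$ is a Poisson process of intensity $p(X)$ whose points are independently negative with probability $\eta(X)$.*

**Proof** The Poisson limit holds at all Lebesgue points of $p$ and $p\eta$, and the charges are bounded.

For a cube $Q$, let $|v|_Q$ be the Sobolev–Slobodeckij seminorm of order $s$ on $Q$. Its square is superadditive over disjoint cubes, so $\int|v|_{x+Q}^2dx\le K\operatorname{vol}(Q)[v]_0^2$. Averaging over $X$ and using Proposition 6, we get

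$$\sup_z\mathbf E|u_\ell(z)|\le K,\qquad\mathbf E|u_\ell|_Q^2\le K\operatorname{vol}(Q).\tag{16}$$

Thus $u_\ell$ is bounded in probability in $H^s(Q)$, which embeds compactly into the continuous functions. This proves tightness. By lower semicontinuity and Fatou's lemma, every limit $u$ satisfies (16) as well, and is therefore moderate.

For $\varphi\in C_c^\infty$, equation (12) becomes

$$\int u_\ell\,A_{mh}\varphi=\sum_iq_i\varphi(z_i)+O(C^{-1/2}).$$

Here $A_{mh}\varphi\to A_0\varphi$ uniformly, and $|A_{mh}\varphi|\le K\langle z\rangle^{-d-2s}$ by (5). The tails of the integral are controlled by (16), so the equation of Definition 1 holds in the limit.

The conditions at positive points pass to the limit from (2). On any bounded window, $f=1+Ch^{2s}u_\ell>-1$ with probability tending to one. Hence the negative points have charge $-1$. ∎

## 5 The Fraction of Support Vectors

For $0<\eta<\frac12$, let $\Pi_\eta$ be a Poisson process of unit intensity whose points are independently negative with probability $\eta$. Let $\Pi_\eta^x$ be this process with an additional positive point at $x$. We shall use the ergodicity of $\Pi_\eta$ and the Mecke formula (Last and Penrose, 2017): for $\phi\ge0$,

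$$\mathbf E\sum_{z_i\text{ positive}}\phi(z_i,\Pi_\eta)=(1-\eta)\int\mathbf E\,\phi(x,\Pi_\eta^x)\,dx.$$

Being an equilibrium is a Borel relation, so the quantities defined from it below are measurable in the completed probability space.

**Proposition 8** *Almost surely, $\Pi_\eta$ and $\Pi_\eta^0$ have equilibria. Let $T_\eta$ be the charge at the origin in $\Pi_\eta^0$. Then:*

*(i) $\mathbf ET_\eta=\eta/(1-\eta)$.*

*(ii) $P(0<T_\eta<1)>0$, and the potential $U_\eta$ of $\Pi_\eta$ is almost surely unique.*

*(iii) Almost surely $U_\eta(0)\ne0$, and $U_\eta(z_i)>0$ at every point $z_i$ of charge zero.*

**Proof** For existence, apply Lemma 7 to uniform inputs on the unit cube, with constant $y^*$ and $\eta$, and $C=\log\ell$. The Mecke formula and translation invariance carry existence over to $\Pi_\eta^x$. By Proposition 4, the charge $T(x)$ of the added point is well defined.

**Ad (i):** For $\varphi\in C_c^\infty$ with $\int\varphi=1$, almost surely

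$$R^{-d}\sum_iq_i\varphi(z_i/R)=R^{-2s}\int u(Rx)A_0\varphi(x)\,dx\longrightarrow0\qquad(R\to\infty).\tag{17}$$

The left side is bounded in $L^2$ and has expectation $(1-\eta)\mathbf ET_\eta-\eta$. This number is therefore zero.

**Ad (ii):** By (17), some point has positive charge. The constants that can be added to a potential of $\Pi_\eta$ thus form a closed set that is bounded above. Let $\bar u$ be the largest potential. Adding or removing a point of charge zero at which the potential is nonnegative preserves an equilibrium. Hence, for almost all $x$,

$$T(x)=0\iff\bar u(x)\ge0.$$

Suppose that $T_\eta\in\{0,1\}$ almost surely. By (i), both values have positive probability. By ergodicity, $\{\bar u<0\}$ and $\{\bar u\ge0\}$ then almost surely both have positive volume. Since $d\ge2$, a path avoiding $\Pi_\eta$ leads from the first set to the second. Consider the points just before the first zero of $\bar u$ on this path. They show that, for every $\delta>0$, the open set

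$$\{x:\ -\delta\operatorname{dist}(x,\Pi_\eta)^\gamma<\bar u(x)<0\}$$

is non-empty.

For almost every $x$ in this set, $T(x)=1$. Let $u'$ be a potential of $\Pi_\eta^x$ and put $v=u'-\bar u$. Then $v(x)\le|\bar u(x)|$. The other points contribute non-positive terms to $\langle A_0v,\chi v\rangle$, as in Proposition 4. Thus Lemma 3 applies with $t=|\bar u(x)|$.

Take for $\varphi$ a fixed bump function, rescaled to the ball of radius $\operatorname{dist}(x,\Pi_\eta)$ about $x$, with $\varphi(x)=1$. Then

$$1=\langle A_0v,\varphi\rangle^2\le K|\bar u(x)|\operatorname{dist}(x,\Pi_\eta)^{-\gamma}\le K\delta,$$

which is false for small $\delta$. Hence $P(0<T_\eta<1)>0$.

By the Mecke formula and ergodicity, $\Pi_\eta$ almost surely has a point with $0<q_i<1$. Every potential vanishes there, which fixes the additive constant.

**Ad (iii):** If $v$ has compact support and $(-\Delta)^sv$ is real analytic on an open set, then so is $v$. This is analytic hypoellipticity (Boutet de Monvel and Krée, 1967). Apply it to $\chi U_\eta$, where $\chi=1$ near a ball that avoids $\Pi_\eta$. On this ball, $A_0(\chi U_\eta)=-A_0((1-\chi)U_\eta)$, which is analytic because the kernel $|x|^{-d-2s}$ is analytic away from the origin.

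So $U_\eta$ is analytic on the connected set $\mathbf R^d\setminus\Pi_\eta$. It is not identically zero, so its zero set has measure zero. By stationarity, $U_\eta(0)\ne0$ almost surely.

If the added point of $\Pi_\eta^x$ has both charge and potential zero, then $U_\eta(x)=0$ by uniqueness. By the Mecke formula, the expected number of such points in $\Pi_\eta$ is zero. ∎

Define

$$\sigma(\eta)=\eta+(1-\eta)P(T_\eta>0),\qquad\beta(\eta)=\eta+(1-\eta)P(T_\eta=1),$$

and put $\bar\sigma=\mathbf E\sigma(\eta(X))$ and $\bar\beta=\mathbf E\beta(\eta(X))$, where $X$ has density $p$. The functions $\sigma$ and $\beta$ depend only on $s$ and $d$. By parts (i) and (ii) above, $\beta(\eta)<2\eta<\sigma(\eta)$, and hence

$$\bar\beta<2R^*<\bar\sigma.\tag{18}$$

**Proposition 9 (Limit law)** *Let $d\ge2$, let $k$ be a Matérn kernel (4), and assume (A) and (9). As $\ell\to\infty$, the following hold.*

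*(i) The fraction of SVs converges in probability to $\bar\sigma>2R^*$.*

*(ii) For every continuous function $\phi$ on $[0,1]$, in probability,*

$$\frac1\ell\sum_i\phi(a_i)\to\int\Big(\eta(x)\phi(1)+(1-\eta(x))\,\mathbf E\phi(T_{\eta(x)})\Big)p(x)\,dx.$$

*Consequently, the fraction of examples with $a_i=1$, which includes all margin errors, is at most $\bar\beta+o_P(1)$. A fraction of at least $\bar\sigma-\bar\beta-o_P(1)$ lies exactly on the margin.*

*(iii) For an independent test input $X$,*

$$p(X)^{\gamma/d}\,\frac{\ell^{2s/d}}C\,\big(y^*(X)f(X)-1\big)$$

*converges in distribution to $U_{\eta(X)}(0)$, which is almost surely nonzero.*

**Proof** By (A) and Vitali's covering theorem, finitely many disjoint admissible balls carry all but an arbitrarily small part of the input distribution. It suffices to treat one such ball $B$.

By Propositions 4 and 8, the limit in Lemma 7 is unique, and $(u,q)$ is a function of $\Pi$. Hence the whole sequence converges in distribution.

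**Ad (i), (ii):** Let $\phi$ be either continuous or the indicator of $(0,1]$. Choose a continuous, compactly supported $\varphi\ge0$ with $\int\varphi=1$, and put

$$N_\ell(x)=\sum_i\phi(a_i)\,\varphi\Big(\frac{x_i-x}h\Big).$$

Then $\int_BN_\ell=\ell^{-1}\sum_{x_i\in B}\phi(a_i)+o_P(1)$.

Let $X,X'$ be independent and uniform on $B$. The magnified configurations around them converge jointly to independent limits. So do their charges and potentials, since in the limit these are functions of the configurations. It follows that $(N_\ell(X),N_\ell(X'))$ converges to a pair of independent copies of one random variable.

For the indicator, this step uses Proposition 8(iii). Every limit point has either $q_i\ne0$, or $q_i=0$ and $u(z_i)>0$. In the first case the approximating examples are eventually SVs, and in the second they eventually are not.

All moments of $N_\ell(X)$ are bounded, by comparison with binomial counts. Therefore the variance of $\int_BN_\ell$ tends to zero and its mean converges. By the Mecke formula and scaling, the limit is the integral in (ii) taken over $B$. The consequences in (ii) follow from the portmanteau theorem.

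**Ad (iii):** Apply Lemma 7 to $X$ conditioned on $B$. For intensity $p(X)$, the potential at the origin is distributed as $p(X)^{-\gamma/d}U_{\eta(X)}(0)$. ∎

Since $2s>d$, part (iii) shows that for slowly growing $C$ the decision function approaches $\pm1$ at a typical input faster than $1/\ell$.

The proofs used only (2), (10) and the equation for $A_mw$ near $B$. They therefore apply unchanged to the periodized kernel on the unit torus.

## 6 $\nu$-SV Classification

The algorithm $\nu$-SVC minimizes

$$\frac12\|w\|^2-\nu\rho+\frac1\ell\sum_i\max\{0,\rho-y_if(x_i)\}$$

over $f=w+b$ and $\rho\ge0$. Its correspondence with (1) is due to Schölkopf et al. (1998, Proposition 13) and was developed by Chang and Lin (2001). The matching value of $C$ depends on the data, which Proposition 9 allows.

**Proposition 10** *Let $d\ge2$, let $k$ be a Matérn kernel, and assume (A) and $R^*<\min\{P(y=1),P(y=-1)\}$. For every $\delta>0$, $\nu$-SVC satisfies*

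$$\lim_{\nu\downarrow2R^*}\limsup_{\ell\to\infty}P\big(|\text{fraction of SVs}-\bar\sigma|>\delta\ \text{ or }\ \text{fraction of margin errors}>\bar\beta+\delta\big)=0.$$

*In particular, for every $\nu>2R^*$ sufficiently close to $2R^*$, neither fraction converges to $\nu$.*

**Proof** Let $R[f]$ and $R_{\rm emp}[f]$ be the hinge risk and its empirical version. Put

$$\Phi(C)=\inf_f\Big\{R[f]+\frac{\|w\|^2}{2C}\Big\}.$$

The minimal hinge risk is $2R^*$, and $H^s$ is dense in $L^1(p\,dx)$. Hence $\Phi(C)\to2R^*$ as $C\to\infty$. Moreover, $\Phi(C)>2R^*$ for all $C$, since otherwise constant functions would approach the minimal risk.

Let $\nu_\ell(C)=\ell^{-1}\sum_ia_i$. This is continuous in $C$, because the dual of (1) is strictly concave. By (2), $\nu_\ell(C)=R_{\rm emp}[f]+\|w\|^2/C$. For fixed $C$, the uniform law of large numbers on bounded sets of $(w,b)$ gives

$$\Phi(C)-o_P(1)\le\nu_\ell(C)\le2\Phi(C)-2R^*+o_P(1).$$

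So if $2R^*<\nu<\Phi(j)$, there is a constant $C'$ such that, with probability tending to one, $\nu=\nu_\ell(C)$ for some $C\in[j,C']$. Then $f/C$, $\rho=1/C$ and the multipliers $a_i/\ell$ solve $\nu$-SVC. Its multipliers are unique.

Suppose the displayed limit in the proposition were not zero. We could then choose $\nu_j\in(2R^*,\Phi(j))$ and arbitrarily large sample sizes $\ell_j$ along which the probability stays bounded away from zero. If the $\ell_j$ grow fast enough, the matching values of $C$ satisfy (9). This contradicts Proposition 9. The last statement follows from (18). ∎

## 7 High-Dimensional Inputs

Inequality (18) does not say how large the gap is. We now show that it can comprise almost the whole training set.

**Proposition 11** *Fix $\gamma>0$ and $0<\eta<\frac12$, and let $s=(d+\gamma)/2$. There is a constant $K$, depending only on $\gamma$ and $\eta$, such that for all $d\ge2$*

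$$\operatorname{Var}T_\eta\le\frac K{\sqrt d},\qquad\sigma(\eta)\ge1-\frac K{\sqrt d},\qquad\beta(\eta)\le\eta+\frac K{\sqrt d}.$$

**Proof** Put $\bar a=\eta/(1-\eta)=\mathbf ET_\eta\in(0,1)$. By Chebyshev's inequality it suffices to prove the first bound, and we may assume that $d$ is large. The idea is that the high frequencies of the kernel act on the sample like a multiple of the identity, which forces the charges of the positive points to be nearly equal.

Consider (1) with the periodized kernel, uniform inputs on the unit torus, $y^*=1$, constant $\eta$ and $C=\log\ell$. We let $\ell\to\infty$ with $d$ fixed. On $\mathbf T$, put $z_i=x_i/h$ and $u(z)=(f(hz)-1)/(Ch^{2s})$. Up to a constant, $u$ is the convolution of $\sum q_i\delta_{z_i}$ with the kernel whose Fourier coefficients are $(m^2h^2+|\omega|^2)^{-s}$.

Define $r<r'$ by $\Omega(r)=d^{-3}$ and $\Omega(r')=1$. Let $k'$ be the part of this kernel with frequencies above $r'$. Put $\kappa=k'(0)$, so that $\kappa\to\Psi(r')$ as $\ell\to\infty$. The Fourier coefficients of $k'$ are at most $\mu:=(r')^{-2s}=(\gamma/d)\Psi(r')$. If $g$ is the part of $u$ with frequencies at most $r'$, then

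$$u(z_i)=g(z_i)+\kappa q_i+e_i,\qquad e_i=\sum_{j\ne i}q_jk'(z_i-z_j).\tag{19}$$

*Step 1: the terms $e_i$ are small.* We have

$$\sum_i|e_i|\le\Gamma:=\sup_{\xi,\xi'\in[-1,1]^\ell}\ \sum_{i\ne j}\xi_i'\xi_jk'(z_i-z_j).$$

For a set of indices $I$, put $\phi_\xi=\sum_{j\notin I}\xi_jk'(\cdot-z_j)$ and $\Gamma_I=\sup_\xi\sum_{i\in I}|\phi_\xi(z_i)|$. Then $\Gamma$ is at most four times the average of $\Gamma_I$ over all $I$. Conditioning on the $z_j$ with $j\notin I$ and applying (7), we get

$$\mathbf E\Gamma_I\le\mathbf E\sup_\xi\|\phi_\xi\|_1+2\sum_{j\notin I}\mathbf E\Big|\sum_{i\in I}\epsilon_ik'(z_i-z_j)\Big|.$$

By Parseval's identity, $\|\phi_\xi\|_1^2\le\ell\|\phi_\xi\|_2^2\le\ell\mu(\kappa\ell+\Gamma)$. The last term is at most $2\ell\|k'\|_2\le2\ell\sqrt{\mu\kappa}$. Thus $t=\mathbf E\Gamma/(\kappa\ell)$ satisfies $t\le4\sqrt{\mu/\kappa}\,(\sqrt{1+t}+2)$. For large $\ell$ this gives

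$$\mathbf E\Gamma\le K\kappa\ell/\sqrt d.\tag{20}$$

*Step 2: a bound on the charges.* Let $I_{1}=[0,1]$ and $I_{-1}=\{-1\}$, and put

$$H(y,t)=\max_{a\in I_y}\{-at-\kappa a^2/2\}.$$

This function is 1-Lipschitz in $t$. By (11), $-q_iu(z_i)\ge-a\,u(z_i)$ for all $a\in I_{y_i}$. Inserting (19) and using $aq_i\le(a^2+q_i^2)/2$, we obtain

$$\tfrac\kappa2q_i^2\le|e_i|-H(y_i,g(z_i))-q_ig(z_i).$$

Since $\sum q_i=0$, Parseval's identity gives $\sum q_ig(z_i)\ge[g]^2$. Hence

$$\frac\kappa2\sum_iq_i^2\le\Gamma-\sum_iH(y_i,g(z_i))-[g]^2.\tag{21}$$

*Step 3: the low frequencies.* Put $\bar H(t)=(1-\eta)H(1,t)+\eta H(-1,t)$ and $t_0=-\kappa\bar a$. Then

$$\bar H(t_0)=-\tfrac\kappa2\big(\eta+(1-\eta)\bar a^2\big).$$

Let $2c=\min\{\eta,1-2\eta\}$. For $|\zeta|\le2c$, the value $a=\bar a-\zeta/(1-\eta)$ lies in $[0,1]$. Using it in the definition of $H(1,t)$ gives

$$\bar H(t)-\bar H(t_0)\ge\zeta(t-t_0)-\kappa\zeta^2.\tag{22}$$

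By (10), $\|g-t_0\|_\infty\le\ell^{2s}$ for large $\ell$. Apply (7) to the class of all functions with this bound and with frequencies at most $r'$, taking

$$\operatorname{pen}(g)=\int\big(\bar H(g)-\bar H(t_0)\big)+[g]^2.$$

Then apply Lemma 5 to $g-t_0$, and (22) with $\zeta=2G(z)$. The lemma is applicable for large $d$, because $Y=c^2d^3/1200$. The result is

$$\mathbf E\Big\{\ell\bar H(t_0)-\sum_iH(y_i,g(z_i))-[g]^2\Big\}\le\mathbf E\big\{4\kappa\|G\|_2^2+W^2+2W'\big\}.$$

Since $r'/r=d^{3/d}$, we have

$$\Psi(r)-\Psi(r')=(d^{3\gamma/d}-1)\Psi(r'),\qquad r^{-2s}=\gamma\,d^{2+3\gamma/d}\,\Psi(r').$$

For large $\ell$, the expectation above is therefore at most $K\kappa\ell(\log d)/d$. Together with (20) and (21), this gives

$$\limsup_{\ell\to\infty}\ \mathbf E\,\frac1\ell\sum_ia_i^2\le\eta+(1-\eta)\bar a^2+K/\sqrt d.$$

By Proposition 9(ii) on the torus, the left side equals $\eta+(1-\eta)\mathbf ET_\eta^2$. ∎

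**Example 12** *Take uniform inputs on a ball, label them by a hyperplane through its centre, and flip each label with probability $0.01$. Run $\nu$-SVC with $\nu$ slightly above $0.02$. With a Gaussian kernel, about 2% of a large sample become SVs. With the Laplace kernel in sufficiently high dimension, more than 99% do, with high probability, while the fraction of margin errors is at most about 1%.*

## 8 Discussion

Under assumption (A), the analyticity required by Schölkopf et al. (1998) cannot be replaced by any finite order of smoothness. Matérn kernels of every order leave a positive fraction of the data exactly on the margin. The bounds (3) remain valid, and the mean coefficient still tends to $2R^*$. But this mass is spread over more examples than it would be if all coefficients were 0 or 1, and in high dimension over nearly all of them.

This matters wherever the number of SVs is used: in the cost of evaluating the classifier, in chunking, and in compression and leave-one-out bounds. Tuning does not remove the effect, since the limit is the same for every fixed kernel width and every choice of $C$ in the range (9).

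Several questions remain open.

1. We have no closed form for $\sigma$, and we have not shown that $\sigma<1$ in fixed dimension. For the margin errors we have only proved an upper bound.
2. Our statements carry no rate in $\ell$. In Proposition 11 the sample size tends to infinity before the dimension does, and we expect the required sample size to be at least exponential in $d$.
3. For $\nu$-SVC we have identified the limit as $\nu\downarrow2R^*$, but not at a fixed $\nu$. There the term $F$ in (12) should survive as a background charge.
4. Dimension one is not covered, nor are regions where $\eta$ equals $0$ or $\frac12$.
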